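\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Pb{\mathbb{P}}
\def\Sig{\varSigma}
\def\wh{\widehat}
\def\Tree{\mathbb{T}}
\def\Forest{\mathcal{F}}
\def\Part{\mathcal{P}}
\def\Vobs{\mathcal{V}_{\operatorname{obs}}}
\def\Vhid{\mathcal{V}_{\operatorname{hid}}}
\def\gmin{\gamma_{\min}}
\def\gmax{\gamma_{\max}}
\def\rhomax{\rho_{\max}}
\def\LogDet{\mathsf{LogDet}}
\def\Dist{\mathsf{PooledDistance}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand\thirdlevel[1]{\medskip\noindent{\bf #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
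\theoremstyle{definition}
\newtheorem{condition}{Condition}

\title{Sharp Sample Size Bounds for Learning\\ Multivariate Latent Tree Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies how many samples of the leaves are needed to recover the
structure of a multivariate linear tree model with $k$-dimensional hidden
variables. We propose the Pooled Recursive Grouping algorithm, a
polynomial-time procedure that works under the structural conditions of
Anandkumar, Chaudhuri, Hsu, Kakade, Song, and Zhang (2011). Their sample size
bound is quadratic in $k$ and scales with the inverse fourth power of a local
correlation parameter. Ours is at most linear in $k$ and scales with the
inverse square. It also replaces boundedness of the observed variables with a
fourth-moment bound. We prove a minimax lower bound that matches it up to a
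constant factor, jointly in all parameters, when neighboring hidden variables
may be highly correlated and the observed dimension is at most polynomial in
the number of leaves. The algorithm rests on an estimator of log-determinant
distances between subtrees that stacks pairs of leaves, so that only
well-conditioned second-moment matrices have to be inverted.
\end{abstract}

\section{Introduction}

Latent tree models explain the dependence among many observed variables
through a tree of unobserved ones. Hidden Markov models, evolutionary trees,
and hierarchical linear-Gaussian models are all of this form. When the tree is
unknown, it has to be inferred from samples of the leaves, and a basic question
is how many samples this takes.

For scalar variables, much of the answer comes from mathematical phylogenetics.
Logarithms of correlations, or more generally of determinants~\cite{Steel94},
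are additive along the tree, and an additive metric determines its
tree~\cite{Buneman71}. Long distances are hard to estimate, but short ones
suffice for reconstruction~\cite{ESSW99,Mossel07,DMR11a}. The resulting sample
sizes grow with the inverse square of the weakest correlation used and of the
shortest edge length; the latter dependence is known to be
necessary~\cite{SS02}. Under further restrictions on the model and its edge
lengths, estimating the hidden states removes the dependence on the depth of
the tree~\cite{Mossel04,DMR11b}. We make no such restrictions here.

The multivariate problem was formulated by Anandkumar, Chaudhuri, Hsu, Kakade,
Song, and Zhang~\cite{ACHKSZ11}, who combined a spectral quartet test with the
recursive grouping procedure of~\cite{CTAW11}. Their algorithm recovers a tree
with $n$ leaves with probability $1-\eta$ from a sample of size of order
\begin{equation}\label{eq:old}
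\left(\frac{k^2B\,\gmax^2}{\gmin^4(1-\rhomax)^2}
+\frac{kM^2\gmax}{\gmin^2(1-\rhomax)}\right)\ln\frac{n\bar d_0}{\eta}.
\end{equation}
Here $k$ is the hidden dimension, $\gmin$ measures the correlation between
nearby leaves, and $\gmax\ge\gmin$ is the largest norm of a cross-moment matrix
of two leaves. The parameter $\rhomax$ bounds the correlation between hidden
variables, $B$ is a fourth-moment bound, $M$ is an almost sure bound on the
norms of the leaves, and $\bar d_0$ is an effective dimension, which we take to
be at least one.

Later work has treated kernel embeddings~\cite{SLPX14}, unknown numbers of
hidden states~\cite{IPS13}, parallel computation~\cite{Huang19}, mixed
data~\cite{ZWG20}, spectral neighbor joining~\cite{Jaffe21}, and query
complexity~\cite{DLZ24}. Zhang and Tan~\cite{ZT21} give upper and lower bounds
for Gaussian vectors, and their algorithms tolerate corrupted samples. Their
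upper bounds grow with the fourth power of the dimension and depend on the
largest information distance between any two nodes. To our knowledge,
\eqref{eq:old} has remained the best guarantee for the general class
of~\cite{ACHKSZ11}.

This work shows that, for the same class and with no boundedness assumption, a
sample of size of order
\begin{equation}\label{eq:new}
\frac{B}{\gmin^2}\left(\frac{k\ln(n/\eta)}{\ln^2(1/\rhomax)}
+\ln\frac{n\min\{d,\,B/\gmin^2\}}{\eta}\right)
\end{equation}
is enough, where $d$ is the observed dimension. An effective dimension may be
used in place of $d$, and the bound is then smaller than~\eqref{eq:old} by a
factor of order at least $k(\gmax/\gmin)^2$. We also show that the first term
of~\eqref{eq:new} is necessary for every estimator, and that the logarithm of
the dimension cannot be dropped from the second.

The improvement has two sources. First, when $k>1$, a subtree need not contain
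any single leaf that is well correlated with all the nearby subtrees. We get
around this by stacking two leaves into one vector, which turns the correlation
transfer identity of~\cite{ACHKSZ11} into an estimator that loses only a
constant factor in conditioning. Second, we estimate log-determinants directly,
instead of bounding $k$ singular values separately. For this we use a Taylor
expansion around a pilot estimate with sample splitting, a method developed for
general functionals in~\cite{ZLZ21,KL23,CK26}. We combine it with
median-of-means~\cite{NY83}, using fewer groups for the terms of higher order.
The projection of observations onto singular vectors follows~\cite{HKZ09}. The
rule of merging the most correlated pair that no test has excluded is
from~\cite{ACHKSZ11}.

\section{Preliminaries}

\subsection{Latent variable tree models}

Let $\Tree$ be a tree whose $n\ge4$ leaves $\Vobs$ are observed random vectors
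in $\R^d$ and whose internal nodes $\Vhid$ are hidden random vectors in $\R^k$,
with $k\le d$. Edges point away from a hidden root. All variables have finite
second moments, and sets of variables that are separated in $\Tree$ by a third
set are conditionally independent given that set. For $h\in\Vhid$, let
$\Forest_h$ be the set of components of $\Tree-h$. For leaves $x,y$, write
$\Sig_{x,y}:=\E[xy^\top]$. We use $\sigma_j(\cdot)$ for the $j$-th largest
singular value, $\|\cdot\|$ for the Euclidean and spectral norms, and
$\|\cdot\|_F$ for the Frobenius norm.

\subsection{Structural and distributional assumptions}

The following conditions are in force throughout. The first four are those
of~\cite{ACHKSZ11}.

\begin{condition}[Linear conditional means]\label{cond:linear}
If $v$ is a child of $h$, then $\E[v\mid h]=A_{v}h$ for some matrix $A_{v}$.
\end{condition}

\begin{condition}[Rank]\label{cond:rank}
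Each $A_v$ has rank $k$, and so does $\E[hh^\top]$ for each $h\in\Vhid$.
\end{condition}

\begin{condition}[Non-redundancy]\label{cond:rho}
All hidden nodes have degree at least three, and for some $\rhomax\in(0,1)$,
\[
\det(\E[hg^\top])^2\le\rhomax^2\det(\E[hh^\top])\det(\E[gg^\top])
\qquad\text{for all distinct }h,g\in\Vhid .
\]
\end{condition}

We write $\lambda:=\ln(1/\rhomax)\ge1-\rhomax$. This is a lower bound on the
length of an internal edge in the log-determinant metric. It can be of order
$k$, since each of the $k$ canonical correlations contributes to that length.

\begin{condition}[Correlation]\label{cond:gamma}
There is a $\gmin>0$ with the following property. For every $h\in\Vhid$ and any
three members of $\Forest_h$, one can choose a leaf from each, say
$x_1,x_2,x_3$, so that $\sigma_k(\Sig_{x_i,x_j})\ge\gmin$ whenever $i\ne j$.
\end{condition}

\begin{condition}[Moments]\label{cond:moments}
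There are $B<\infty$, $\nu\in(0,B]$, and $\bar d\in[k,\infty]$ such that, for
all distinct leaves $x,y$ and all $A\in\R^{d\times d}$,
\[
\bigl\|\E[\|y\|^2xx^\top]\bigr\|\le B,\qquad
\Var(x^\top Ay)\le\nu\|A\|_F^2,\qquad
\E[\|x\|^2\|y\|^2]\le\bar dB .
\]
\end{condition}

The constant $B$ is the one in~\eqref{eq:old}. Only the first inequality is a
restriction: it implies the third with $\bar d=d$, and it implies the second
with $\nu=B$, because
\[
\E[(x^\top Ay)^2]\le\E[\|x\|^2\|Ay\|^2]\le B\|A\|_F^2 .
\]
Smaller values of $\nu$ and $\bar d$ give better bounds when they are
available. Taking $A=\Sig_{x,y}$ in the last display and using Jensen's
inequality shows that
\begin{equation}\label{eq:R}
\|\Sig_{x,y}\|_F^2\le B,\qquad\text{and hence}\qquad R:=B/\gmin^2\ge k .
\end{equation}

\section{Pooled spectral distances}\label{sec:dist}

This section constructs confidence intervals for distances between subtrees. We
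are given $2N$ independent samples of the leaves, a failure probability
$\eta\in(0,1)$, and the values $k,B,\nu,\bar d$. Set
\[
t:=\ln\frac{12n^2\min\{\bar d,N\}}{\eta},\qquad
\tau:=\sqrt{\frac{BN}{t}},\qquad
\Delta:=4\sqrt{\frac{Bt}{N}},\qquad
L:=\ln\frac{2n^6}{\eta}.
\]
The \emph{pilot estimate} $\wh\Sig_{x,y}$ is the average of
$xy^\top\mathbf 1\{\|x\|\|y\|\le\tau\}$ over the first $N$ samples. Ties and
choices of singular vectors below are resolved by a fixed rule.

A \emph{pool} is a set $S$ of one or two leaves, and $x_S$ is the vector
obtained by stacking them. For disjoint pools, $\Sig_{S,T}$ and $\wh\Sig_{S,T}$
are the corresponding block matrices. Given a leaf $w\notin S$, let the columns
of $Q_{S,w}$ be the top $k$ left singular vectors of $\wh\Sig_{S,\{w\}}$. We
call
\[
z[S,w]:=Q_{S,w}^\top x_S\in\R^k
\]
a \emph{feature} on $S$. Expectations involving features are always taken with
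the first $N$ samples held fixed. For random vectors $y,z$ in $\R^k$, define
\[
\mu(y,z):=-\ln\bigl|\det\E[yz^\top]\bigr|\in(-\infty,\infty].
\]
The subroutine $\LogDet$ (Algorithm~\ref{alg:logdet}) uses the last $N$ samples
to estimate this quantity for two features. It abstains, by returning
$[-\infty,\infty]$, when the pilot estimate is too close to singular.

\begin{algorithm}[t]
\caption{Subroutine $\LogDet(y,z)$.}\label{alg:logdet}
\begin{algorithmic}[1]
\REQUIRE Features $y=Q^\top x_S$ and $z=Q'^\top x_T$ on disjoint pools.
\ENSURE An interval for $\mu(y,z)$.
\STATE Let $P:=Q^\top\wh\Sig_{S,T}Q'$ and $\sigma:=\sigma_k(P)$.
If $\sigma<16\Delta$, return $[-\infty,\infty]$.
\STATE Let $m_*=m_*(\sigma):=\max\{1,\lceil\ln(kN\sigma^2/\nu)\rceil\}$ and
$N_m:=\lfloor N/(L+3m)\rfloor$.
If $N_{m_*}\sigma^2<400B$, return $[-\infty,\infty]$.
\FOR{$m=1,\dotsc,m_*$}
\STATE Let $q_m$ be the least odd integer that is at least $1+L/m$. From the
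last $N$ samples, form $q_m$ groups of $m$ blocks each, all blocks being
disjoint and of size $N_m$. (Note that $mq_m\le L+3m$.)
\STATE In each group compute $\tr(X_1\dotsm X_m)$, where
$X_i:=P^{-1}\wh\Gamma_i-I$ and $\wh\Gamma_i$ is the average of $yz^\top$ over
block $i$. Let $\wh\phi_m$ be the median of these $q_m$ numbers.
\ENDFOR
\STATE Return the closed interval with center
$-\ln|\det P|+\sum_{m=1}^{m_*}(-1)^m\wh\phi_m/m$ and radius
$60\sigma^{-1}\sqrt{k\nu L/N}$.
\end{algorithmic}
\end{algorithm}

A nonempty proper subset $U$ of $\Vobs$ is a \emph{cluster} with \emph{gate}
$h$ if it is the set of leaves in a union of members of $\Forest_h$. Its
complement $U^c$ is then a cluster with the same gate. The \emph{strength} of
two disjoint sets of leaves is
\[
s(U,V):=\max\{\sigma_k(\wh\Sig_{u,v}):u\in U,\ v\in V\}.
\]
Let $(a_U,w_U)\in U\times U^c$ attain $s(U,U^c)$. We represent $U$ by the
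feature $z_U:=z[\{a_U\},w_U]$, and we put $\mu(U,V):=\mu(z_U,z_V)$.

Estimating $\mu(U,V)$ from $z_U$ and $z_V$ directly may be expensive even when
$s(U,V)$ is large. For example, let $k=2$ and let the gate $h$ of $U$ satisfy
$\E[hh^\top]=I$. Suppose $a,u\in U$ and $w,v\notin U$ have
\[
\E[ah^\top]=\E[vh^\top]=\diag(1,\gamma),\qquad
\E[uh^\top]=\E[wh^\top]=\diag(\gamma,1),
\]
with $\gamma$ small. The pairs $(a,w)$ and $(u,v)$ have second singular value
$\gamma$, but the pairs $(a,v)$ and $(u,w)$ have second singular value
$\gamma^2$. So neither $a$ nor $u$ can stand in for the other. The pool
$\{a,u\}$, however, has second singular value at least $\gamma$ against both
$w$ and $v$. The subroutine $\Dist$ (Algorithm~\ref{alg:dist}) uses one such
pool on each side to connect $z_U$ to $z_V$.

\begin{algorithm}[t]
\caption{Subroutine $\Dist(U,V)$.}\label{alg:dist}
\begin{algorithmic}[1]
\REQUIRE Disjoint nonempty sets of leaves $U$ and $V$.
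\ENSURE An interval $[\mu^-(U,V),\mu^+(U,V)]$.
\STATE Let $(u,v)\in U\times V$ attain $s(U,V)$, and define
\begin{align*}
z_0&:=z_U, & z_1&:=z[\{w_U\},a_U], & z_2&:=z[\{a_U,u\},w_U],\\
z_5&:=z_V, & z_4&:=z[\{w_V\},a_V], & z_3&:=z[\{a_V,v\},w_V].
\end{align*}
\STATE Return $\sum_{i=0}^4(-1)^i\,\LogDet(z_i,z_{i+1})$, computed in interval
arithmetic.
\end{algorithmic}
\end{algorithm}

\subsection{Properties of the pooled distances}

\thirdlevel{With exact second moments:}
Consecutive features in Algorithm~\ref{alg:dist} have disjoint pools. In the
alternating sum, the four intermediate features cancel exactly. In particular,
errors in their singular vectors cause no bias.

\begin{lemma}[Exact transfer]\label{lem:transfer}
Let $U,V$ be disjoint clusters, and let $z_0,\dotsc,z_5$ be as in
Algorithm~\ref{alg:dist}. If each $\mu(z_i,z_{i+1})$ is finite, then
$\mu(U,V)=\sum_{i=0}^4(-1)^i\mu(z_i,z_{i+1})$.
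\end{lemma}

\thirdlevel{Reliability:}
The intervals are valid simultaneously for all inputs and at every sample size,
so the inputs may be chosen adaptively.

\begin{lemma}[Reliability]\label{lem:reliable}
With probability at least $1-\eta$, both of the following hold. First,
\begin{equation}\label{eq:pilot}
\|\wh\Sig_{x,y}-\Sig_{x,y}\|\le\Delta\qquad\text{for all distinct }x,y\in\Vobs .
\end{equation}
Second, $\mu^-(U,V)\le\mu(U,V)\le\mu^+(U,V)$ for all disjoint clusters $U,V$.
\end{lemma}

\thirdlevel{Conditions for returning a narrow interval:}
Call a pair of disjoint clusters \emph{strong} if $s(U,V)\ge\gmin/2$. The next
lemma says that one well-correlated pair of leaves is enough for an accurate
distance, whichever leaves represent the two clusters.

\begin{lemma}[Narrow intervals]\label{lem:narrow}
Suppose that~\eqref{eq:pilot} holds, and that
\begin{equation}\label{eq:enough}
\Delta\le\gmin/64,\qquad
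N\sigma^2\ge800B\,(L+3m_*(\sigma))\quad\text{for all }\sigma\ge\gmin/4 .
\end{equation}
Then every strong pair satisfies
$\mu^+(U,V)-\mu^-(U,V)\le2400\,\gmin^{-1}\sqrt{k\nu L/N}$.
\end{lemma}

\section{The Pooled Recursive Grouping algorithm}

Pooled Recursive Grouping (Algorithm~\ref{alg:main}) maintains a partition
$\Part$ of the leaves into clusters. Each cluster $U$ hangs from a node $h_U$ in
the part of $\Tree$ that is still to be discovered, and the algorithm merges
two clusters that hang from the same node. To recognize such a pair, it first
computes an upper confidence bound $\wh\ell(U)$ on the distance from $z_U$ to
$h_U$, using the three-point formula. If $\mu^-(U,V)$ exceeds
$\wh\ell(U)+\wh\ell(V)$, then $h_U\ne h_V$, and the pair is excluded. The merges
produce a binary refinement of $\Tree$. A final pass of quartet tests on
clusters removes the edges that do not belong to $\Tree$.

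\begin{algorithm}[t]
\caption{Pooled Recursive Grouping.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $2N$ samples of the leaves; parameters $k,B,\nu,\bar d,\eta$. The
values $\mu^\pm(U,V)$ are computed by $\Dist$ when first needed, once for each
unordered pair.
\ENSURE A tree $\wh\Tree$ or ``failure''.
\STATE Let $\Part:=\{\{x\}:x\in\Vobs\}$. For each $U\in\Part$ compute
\begin{equation}\label{eq:ell}
\wh\ell(U):=\frac12\min\bigl\{\mu^+(U,V)+\mu^+(U,W)-\mu^-(V,W):
V,W\in\Part\setminus\{U\},\ V\ne W\bigr\}.
\end{equation}
\WHILE{$|\Part|>3$}
\STATE Among pairs of distinct $U,V\in\Part$ with
$\mu^-(U,V)\le\wh\ell(U)+\wh\ell(V)$, choose one that maximizes $s(U,V)$. If
there is none, return ``failure''.
\STATE Replace $U$ and $V$ in $\Part$ by $U\cup V$, and compute
$\wh\ell(U\cup V)$ from~\eqref{eq:ell}.
\ENDWHILE
\STATE Form a tree with one node for each set that has belonged to $\Part$. Join
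each merged set to its two parts, and join the three remaining sets to one new
node, the root.
\FOR{each set $W=U_1\cup U_2$ formed by a merge}
\STATE Let $W'$ be the set with which $W$ was later merged or, if there is none,
another of the three remaining sets. Let $Y:=(W\cup W')^c$.
\STATE Mark the edge from $W$ to its parent if
\begin{equation}\label{eq:edge}
\max_{\{i,j\}=\{1,2\}}\bigl\{\mu^-(U_i,W')+\mu^-(U_j,Y)\bigr\}
>\mu^+(U_1,U_2)+\mu^+(W',Y).
\end{equation}
\ENDFOR
\STATE Contract every unmarked edge that is not incident to a leaf, and return
the result.
\end{algorithmic}
\end{algorithm}

The algorithm makes $O(n^2)$ calls to $\Dist$, each of which takes time
polynomial in $N$ and $d$. Once the pilot estimates and their singular values
are known, its other steps take $O(n^3)$ scalar operations. It is not told
$\gmin$ or $\rhomax$. Our main result is the following.

\begin{theorem}\label{thm:upper}
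There is an absolute constant $C$ for which the following holds. Let
$\eta\in(0,1)$, and let the model satisfy
Conditions~\ref{cond:linear}--\ref{cond:moments}. If
\[
N\ \ge\ \frac{C}{\gmin^2}\left(\frac{k\,\nu\,\ln(n/\eta)}{\ln^2(1/\rhomax)}
+B\ln\Bigl(\frac n\eta\cdot\frac B\nu\cdot
\min\Bigl\{\bar d,\frac{B}{\gmin^2}\Bigr\}\Bigr)\right),
\]
then Pooled Recursive Grouping, run on $2N$ independent samples, returns the
undirected structure of $\Tree$ with probability at least $1-\eta$.
\end{theorem}

The default values $\nu=B$ and $\bar d=d$ give~\eqref{eq:new}. The choice
$\bar d=\infty$ gives a bound that involves no observed dimension, effective or
otherwise. The effective dimension in~\eqref{eq:old} satisfies
$\E[\|x\|^2\|y\|^2]-\|\Sig_{x,y}\|_F^2\le\bar d_0B$, so by~\eqref{eq:R} we may
also take $\bar d=\max\{k,\bar d_0+1\}$. The bound is then
$O(kB\gmin^{-2}(1-\rhomax)^{-2}\ln(n\bar d_0/\eta))$, which is the improvement
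by a factor $k(\gmax/\gmin)^2$ stated in the introduction.

The gain is often larger. For centered jointly Gaussian leaves with
$\E[xx^\top]\preceq I$, Isserlis' formula allows $B=d+2$ and $\nu=2$. The sample
size is then
\[
O\bigl(\gmin^{-2}\,[\,k\lambda^{-2}\ln(n/\eta)+d\ln(nd/\eta)\,]\bigr),
\]
so the costs of short edges and of high dimension add, whereas
in~\eqref{eq:old} they multiply. For a $k$-state Markov model with uniform
marginals, encoded by coordinate vectors, we have $B=\gmax=1/k$. Write
$\gmin=\theta/k$. If $\lambda\ge\sqrt k$, then our bound is
$O(k\theta^{-2}\ln(nk/\eta))$, while~\eqref{eq:old} is of order
$k^3\theta^{-4}\ln(nk/\eta)$.

\section{Lower bounds}

Fix $n,k,d,\eta$ and the parameters in
Conditions~\ref{cond:linear}--\ref{cond:moments}. Let $N^*$ be the least number
of samples with which some estimator recovers the undirected structure with
probability at least $1-\eta$ in every model satisfying these conditions. The
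estimator may know the parameters, use any statistics, and take any amount of
time.

\begin{theorem}\label{thm:lower}
Let $\eta\le1/4$, $\rhomax\ge e^{-k}$, and $B\ge162k\gmin^2$.
\begin{enumerate}
\item[(a)] If $\nu\ge162\gmin^2$, then for all $n\ge4$ and $d\ge k$,
\[
N^*\ge\frac{k\,\nu\,\ln(n/\eta)}{486\,\gmin^2\ln^2(1/\rhomax)} .
\]
\item[(b)] If $n=4$, $\nu=B$, and $\bar d=d$, then
\[
N^*\ge\frac{B}{2430\,\gmin^2}\,\ln\frac{\min\{d,B/\gmin^2\}}{2592\,k^2}.
\]
\end{enumerate}
\end{theorem}

By~\eqref{eq:R}, the assumption on $B$ is necessary, up to its constant, for
the class of models to be nonempty. Now take $\nu=B$ and $\bar d=d$, and keep
the assumptions on $\eta$ and $B$. If $\rhomax\ge e^{-\sqrt k}$ and
$\min\{d,B/\gmin^2\}\le(n/\eta)^{O(1)}$, then the first term in
Theorem~\ref{thm:upper} dominates, and
\[
N^*=\Theta\left(\frac{kB\ln(n/\eta)}{\gmin^2\ln^2(1/\rhomax)}\right).
\]
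If $n=4$ and $\rhomax\ge1/e$, then parts (a) and (b) together show that $N^*$ has
the order~\eqref{eq:new} for every $d$, since $\ln(2592k^2)=O(k)$. We do not
claim that the second term of Theorem~\ref{thm:upper} is optimal in the other
regimes where it dominates.

\appendix

\section{Sample-based confidence intervals}

\subsection{Pilot estimates}

We use the intrinsic-dimension matrix Bernstein
inequality~\cite[Theorem 7.3.1]{Tropp15}. Let $Z$ be a sum of independent
centered random matrices, each of norm at most $b$. Suppose
$V_1\succeq\E[ZZ^\top]$ and $V_2\succeq\E[Z^\top Z]$, and put
$v:=\max\{\|V_1\|,\|V_2\|\}$. Then for $r\ge\sqrt v+b/3$,
\begin{equation}\label{eq:bernstein}
\Pr[\|Z\|\ge r]\le4\,\frac{\tr V_1+\tr V_2}{v}\,
\exp\Bigl(-\frac{r^2/2}{v+br/3}\Bigr).
\end{equation}
Truncating heavy-tailed matrices is a standard device (see~\cite{Minsker18}),
and it is known that the sample size can replace the dimension for sums of
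rank-one matrices (see~\cite{Oliveira10}). Here the first yields the second.

\begin{lemma}\label{lem:pilot}
The bounds~\eqref{eq:pilot} hold with probability at least $1-\eta/2$.
\end{lemma}

\begin{proof}
Fix $x\ne y$, and let $G:=xy^\top\mathbf 1\{\|x\|\|y\|\le\tau\}$. For unit
vectors $a,a'$, the Cauchy--Schwarz inequality gives
\[
|a^\top(\Sig_{x,y}-\E G)a'|
\le\frac1\tau\,\E\bigl[|a^\top x|\,\|y\|\cdot|a'^\top y|\,\|x\|\bigr]
\le\frac B\tau=\sqrt{\frac{Bt}N}.
\]
The matrices $\E[GG^\top]$ and $\E[G^\top G]$ have norm at most $B$. Their
traces are at most $\min\{\bar dB,\tau^2\}\le B\min\{\bar d,N\}$, as $t\ge1$.

Apply~\eqref{eq:bernstein} to $Z=N(\wh\Sig_{x,y}-\E G)$ with $b=2\tau$. Take
$V_2=N\E[G^\top G]$, and obtain $V_1$ from $N\E[GG^\top]$ by raising a largest
eigenvalue to $NB$. Then $v=NB$ and
$(\tr V_1+\tr V_2)/v\le3\min\{\bar d,N\}$. The value $r=3\sqrt{NBt}$ is
admissible and makes the exponent equal to $-3t/2$. Therefore
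$\|\wh\Sig_{x,y}-\Sig_{x,y}\|>\Delta$ has probability at most
$12\min\{\bar d,N\}e^{-t}=\eta/n^2$. A union bound over the unordered pairs
finishes the proof.
\end{proof}

\subsection{Log-determinants}

Let $y=Q^\top x_S$ and $z=Q'^\top x_T$ be features on disjoint pools. The matrix
$\Sig_{S,T}$ has at most four blocks. So, under~\eqref{eq:pilot} and
by~\eqref{eq:R},
\begin{equation}\label{eq:blocks}
\|\wh\Sig_{S,T}-\Sig_{S,T}\|\le2\Delta,\qquad\|\Sig_{S,T}\|\le2\sqrt B .
\end{equation}
Moreover, for all $A\in\R^{k\times k}$,
\begin{equation}\label{eq:featmom}
\bigl\|\E[\|y\|^2zz^\top]\bigr\|\le4B,\qquad
\Var(z^\top Ay)\le4\nu\|A\|_F^2 .
\end{equation}
For the first inequality, take a unit vector $a$ and split the unit vector
$Q'a$ into blocks $a_x$, $x\in T$. Then use
$(a^\top z)^2\le2\sum_{x\in T}(a_x^\top x)^2$ and
$\|y\|^2\le\sum_{x'\in S}\|x'\|^2$. For the second, note that $z^\top Ay$ is a
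sum of at most four bilinear forms in pairs of distinct leaves. Their matrices
are the blocks of $Q'AQ^\top$, which has the same Frobenius norm as $A$.

\begin{lemma}\label{lem:logdet}
Condition on values of the first $N$ samples for which~\eqref{eq:pilot} holds.
For any two features $y,z$ on disjoint pools, the interval $\LogDet(y,z)$
contains $\mu(y,z)$ with probability at least $1-e^{-L}$.
\end{lemma}

\begin{proof}
We may assume that the subroutine does not abstain. Put
$\Gamma:=\E[yz^\top]$, $X:=P^{-1}\Gamma-I$, and
$\epsilon:=\sigma^{-1}\sqrt{k\nu L/N}$. By~\eqref{eq:blocks},
$\|X\|\le2\Delta/\sigma\le1/8$. Hence
\[
\mu(y,z)=-\ln|\det P|+\sum_{m\ge1}\frac{(-1)^m}{m}\tr(X^m).
\]
The terms with $m>m_*$ contribute at most
$k8^{-m_*}\le ke^{-m_*/2}\le\epsilon$ in absolute value.

Fix $m\le m_*$ and one group, and let $\phi:=\tr(X_1\dotsm X_m)$. The $X_i$ are
independent with mean $X$, so $\E\phi=\tr(X^m)$. Write
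$E_i:=X_i-X=P^{-1}(\wh\Gamma_i-\Gamma)$. By~\eqref{eq:featmom} and
$N_m\sigma^2\ge400B$,
\[
\|\E[X_i^\top X_i]\|\le\|X\|^2+\|\E[E_i^\top E_i]\|
\le\frac1{64}+\frac{4B}{\sigma^2N_m}\le\frac1{36}.
\]
Also $\tr(P^{-1}yz^\top A)=z^\top AP^{-1}y$. Thus, for any fixed matrix $A$,
\begin{equation}\label{eq:onestep}
\E\|X_iA\|_F^2\le\frac{\|A\|_F^2}{36},\qquad
\E[\tr(E_iA)^2]\le\frac{4\nu\|A\|_F^2}{\sigma^2N_m}.
\end{equation}
Telescoping the product and cycling the trace gives
\[
\phi-\tr(X^m)=\sum_{i=1}^m\tr\bigl(E_i\,X_{i+1}\dotsm X_m\,X^{i-1}\bigr).
\]
The $i$-th summand has mean zero given $X_{i+1},\dotsc,X_m$, and these matrices
determine all later summands. So the summands are uncorrelated. Repeated use of
the first bound in~\eqref{eq:onestep} gives
$\E\|X_{i+1}\dotsm X_mX^{i-1}\|_F^2\le k\,36^{-(m-1)}$. Since $N_m\ge1$ and
$L\ge1$, we have $N_m\ge N/(2(L+3m))\ge N/(8mL)$. The second bound
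in~\eqref{eq:onestep} now yields
\[
\Var(\phi)\le\frac{4mk\nu}{\sigma^2N_m}\,36^{-(m-1)}\le\beta_m^2,
\qquad\text{where }\beta_m:=\sqrt{32}\,m\,6^{-(m-1)}\epsilon .
\]

By Chebyshev's inequality, $|\phi-\tr(X^m)|>2e^m\beta_m$ has probability at most
$e^{-2m}/4$. For the median to deviate by this much, at least half of the $q_m$
independent groups must do so. Hence
\[
\Pr\bigl[|\wh\phi_m-\tr(X^m)|>2e^m\beta_m\bigr]
\le2^{q_m}\bigl(e^{-2m}/4\bigr)^{q_m/2}=e^{-mq_m}\le e^{-L-m}.
\]
These probabilities sum to at most $e^{-L}$. If none of the deviations occurs,
the center of the interval differs from $\mu(y,z)$ by at most
\[
\epsilon+\sum_{m\ge1}\frac{2e^m\beta_m}{m}
=\Bigl(1+\frac{2e\sqrt{32}}{1-e/6}\Bigr)\epsilon<60\epsilon .\qedhere
\]
\end{proof}

\section{Analysis of the pooled distances}

\subsection{The log-determinant metric}

Replacing each hidden $h$ by $\E[hh^\top]^{-1/2}h$ changes neither the
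conditions nor the law of the leaves. In this appendix and the next we
therefore assume $\E[hh^\top]=I$. The following is the additivity property used
in~\cite{ACHKSZ11}, with its proof included for completeness.

\begin{proposition}\label{prop:add}
If a hidden node $h$ lies on the path between nodes $u$ and $v$, then
$\E[uv^\top]=\E[uh^\top]\,\E[hv^\top]$.
\end{proposition}

\begin{proof}
This is immediate if $h\in\{u,v\}$. Otherwise one endpoint, say $v$, is a
descendant of $h$, because $h$ has at most one parent. By
Condition~\ref{cond:linear} and the Markov property, $\E[v\mid h,u]=Ah$ for some
matrix $A$. Then $\E[uv^\top]=\E[uh^\top]A^\top$ and $\E[hv^\top]=A^\top$.
\end{proof}

The identity extends by linearity to stacked vectors and to features. Let each
of $y,z$ be a feature or a hidden variable, and suppose $h$ lies on every path
from the nodes of $y$ to the nodes of $z$. Taking determinants gives
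\begin{equation}\label{eq:add}
\mu(y,z)=\mu(y,h)+\mu(h,z).
\end{equation}
In particular, $\mu$ is a path metric on $\Vhid$. Its edge lengths are finite by
Condition~\ref{cond:rank}, and they are at least $\lambda$ by
Condition~\ref{cond:rho}.

\subsection{Proof of Lemma~\ref{lem:transfer}}

Write $\mu_{ij}:=\mu(z_i,z_j)$. The pools of $z_0,z_2$ lie in $U$, and those of
$z_1,z_3$ lie in $U^c$. If $h$ is a gate of $U$, then~\eqref{eq:add} gives
$\mu_{ij}=\mu(z_i,h)+\mu(h,z_j)$ for $i\in\{0,2\}$ and $j\in\{1,3\}$. The terms
on the right are finite, since $\mu_{01}$ and $\mu_{23}$ are. Hence
$\mu_{03}=\mu_{01}-\mu_{12}+\mu_{23}$.

Similarly, the pools of $z_3,z_5$ lie in $V$, and those of $z_0,z_4$ lie in
$V^c$. The same argument at a gate of $V$ gives
$\mu_{05}=\mu_{03}-\mu_{34}+\mu_{45}$. \qed

\subsection{Proof of Lemma~\ref{lem:reliable}}

There are at most $n^3$ features, all determined by the first $N$ samples. Apply
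Lemma~\ref{lem:pilot}, and then apply Lemma~\ref{lem:logdet} to each ordered
pair of features on disjoint pools. With probability at least
$1-\eta/2-n^6e^{-L}=1-\eta$, the bounds~\eqref{eq:pilot} hold and all these
intervals contain their targets.

On this event, consider $\Dist(U,V)$ for disjoint clusters. If one of its five
calls abstains, the result is $[-\infty,\infty]$. Otherwise all five targets are
finite, and Lemma~\ref{lem:transfer} shows that the result contains $\mu(U,V)$.
\qed

\subsection{Proof of Lemma~\ref{lem:narrow}}

Write $z_i=Q_i^\top x_{S_i}$ for $i=0,\dotsc,5$. Both $s(U,U^c)$ and $s(V,V^c)$
are at least $s(U,V)\ge\gmin/2$. So whenever $|i-j|=1$, the matrix
$\wh\Sig_{S_i,S_j}$ has a block whose $k$-th singular value is at least
$\gmin/2$. Singular values of a submatrix do not exceed those of the whole
matrix. By Weyl's inequality, applied to that block,
\begin{equation}\label{eq:poolsv}
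\sigma_k(\Sig_{S_i,S_j})\ge\gmin/2-\Delta\ge31\gmin/64\qquad(|i-j|=1).
\end{equation}

For each $i$, one hidden node $h$ separates $S_i$ from all $S_j$ with $|i-j|=1$.
For $i=2$ it is a gate of $U$, for $i=3$ it is a gate of $V$, and otherwise it
is the neighbor of the single leaf in $S_i$. By Proposition~\ref{prop:add}, the
range of $\Sig_{S_i,S_j}$ is contained in that of $\E[x_{S_i}h^\top]$, which has
dimension at most $k$. By~\eqref{eq:poolsv}, the two ranges are equal and have
dimension $k$. Let the columns of $O_i$ be an orthonormal basis of this space,
which does not depend on $j$.

The matrix $Q_i$ consists of the top $k$ left singular vectors of
$\wh\Sig_{S_i,S_j}$ for some $j$ with $|i-j|=1$. Since $\Sig_{S_i,S_j}$ has rank
$k$, \eqref{eq:blocks} gives
$\|(I-Q_iQ_i^\top)\wh\Sig_{S_i,S_j}\|\le2\Delta$. Therefore
\[
\|(I-Q_iQ_i^\top)O_i\|
\le\frac{\|(I-Q_iQ_i^\top)\Sig_{S_i,S_j}\|}{\sigma_k(\Sig_{S_i,S_j})}
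\le\frac{4\Delta}{31\gmin/64}\le\frac4{31},
\]
and so $\sigma_k(Q_i^\top O_i)^2\ge1-(4/31)^2$. Now factor
\[
\E[z_iz_{i+1}^\top]
=(Q_i^\top O_i)\,(O_i^\top\Sig_{S_i,S_{i+1}}O_{i+1})\,(O_{i+1}^\top Q_{i+1}).
\]
It follows that the value $\sigma$ in the call $\LogDet(z_i,z_{i+1})$ satisfies
\[
\sigma\ge\Bigl(1-\frac{16}{961}\Bigr)\frac{31\gmin}{64}-2\Delta
\ge\frac{\gmin}4\ge16\Delta .
\]
Also $\sigma\le2\sqrt B+2\Delta\le3\sqrt B$, so $400B/\sigma^2\ge1$.
By~\eqref{eq:enough},
$N_{m_*}\ge\lfloor800B/\sigma^2\rfloor\ge400B/\sigma^2$. Thus none of the five
calls abstains, and each returns an interval of length at most
$480\gmin^{-1}\sqrt{k\nu L/N}$. \qed

\section{Analysis of Pooled Recursive Grouping}

\subsection{Overview}

The proof of Theorem~\ref{thm:upper} has three steps.
\begin{enumerate}
\item We check that, on the event of Lemma~\ref{lem:reliable}, every strong pair
receives an interval of length at most $\lambda/5$. The rest of the argument is
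deterministic.
\item We show that the loop only merges clusters that hang from the same hidden
node (Lemma~\ref{lem:loop}).
\item We show that the test~\eqref{eq:edge} marks exactly the internal edges of
$\Tree$ (Lemma~\ref{lem:edges}).
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\Lambda:=\ln(nB\min\{\bar d,R\}/(\eta\nu))$ and $K:=N/R$, so that
$K\ge C\Lambda$. Since $\min\{\bar d,R\}\ge k$, we have $\Lambda\ge\ln(kB/\nu)$.
We also have $\Lambda\ge\ln(n/\eta)\ge1$ and $L\le7\ln(n/\eta)$.

From $\min\{\bar d,N\}\le K\min\{\bar d,R\}$ we get $t\le4\Lambda+\ln K$. Hence
$\Delta^2/\gmin^2=16t/K\le64^{-2}$ if $C$ is large enough. Next, for
$\sigma\ge\gmin/4$, put $K':=N\sigma^2/B\ge K/16$. Then
$m_*(\sigma)\le1+\Lambda+\ln K'$, and so
\[
L+3m_*(\sigma)\le13\Lambda+3\ln K'\le K'/800
\]
if $C$ is large enough. This verifies~\eqref{eq:enough}. Finally, the first term
of the sample size bound makes $2400\gmin^{-1}\sqrt{k\nu L/N}$ at most
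$\omega:=\lambda/5$.

From now on we work on the event of Lemma~\ref{lem:reliable}. All intervals for
disjoint clusters are then valid, and by Lemma~\ref{lem:narrow} those for strong
pairs have length at most $\omega$. We use two further facts.
\begin{enumerate}
\item[(F1)] \emph{Disjoint clusters with a common gate $h$ form a strong pair.}
Choose a member of $\Forest_h$ for each cluster, add any third member, and apply
Condition~\ref{cond:gamma}. By~\eqref{eq:pilot}, the strength is at least
$\gmin-\Delta$.
\item[(F2)] \emph{If $h$ is a gate of $U$, then $\mu(z_U,h)$ is finite.} Indeed,
by (F1) the sum $\mu(z_U,h)+\mu(h,z_{U^c})=\mu(U,U^c)$ lies in a bounded
interval.
\end{enumerate}

\begin{lemma}[Loop invariants]\label{lem:loop}
Before the while-loop and after each iteration, there are a connected set
$H\subseteq\Vhid$ and nodes $h_U\in H$, for $U\in\Part$, with the following
properties.
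\begin{enumerate}
\item Each $U\in\Part$ is the set of leaves in a union of components of
$\Tree-H$, all of them adjacent to $h_U$.
\item Form the \emph{reduced tree} from the subtree induced on $H$ by attaching
each $U\in\Part$ to $h_U$ as a leaf. In this tree, every node of $H$ has degree
at least three.
\end{enumerate}
The node $h_U$ does not change while $U$ remains in $\Part$. No iteration fails,
and each iteration merges a pair with $h_U=h_V$.
\end{lemma}

\begin{proof}
Initially take $H=\Vhid$, and let $h_{\{x\}}$ be the neighbor of $x$. Suppose the
lemma holds up to the current stage. By the first invariant, $h_U$ is a gate of
$U$, and a path from $U$ to another $V\in\Part$ visits $h_U$ and then $h_V$. Put
$\ell(U):=\mu(z_U,h_U)$, which is finite by (F2). Two applications
of~\eqref{eq:add} give
\begin{equation}\label{eq:decomp}
\mu(U,V)=\ell(U)+\mu(h_U,h_V)+\ell(V).
\end{equation}

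\begin{claim}\label{claim:ell}
Every $U\in\Part$ satisfies $\ell(U)\le\wh\ell(U)\le\ell(U)+3\omega/2$.
\end{claim}

\begin{proof}
Since $h_U$ has not changed, we may argue at the stage when $\wh\ell(U)$ was
computed. For distinct $V,W\in\Part\setminus\{U\}$, \eqref{eq:decomp} gives
\[
\mu(U,V)+\mu(U,W)-\mu(V,W)
=2\ell(U)+\mu(h_U,h_V)+\mu(h_U,h_W)-\mu(h_V,h_W)\ge2\ell(U).
\]
This proves the lower bound. Equality holds if $h_U$ lies on the path from $h_V$
to $h_W$.

Deleting $h_U$ from the reduced tree leaves at least three components, one of
which is $U$. Take $U$ and two others. In each of the three, the union of the
clusters is the leaf set of one or more members of $\Forest_{h_U}$; select one
such member. Condition~\ref{cond:gamma} provides leaves $x_1,x_2,x_3$ in the
selected members, with $x_1\in U$. Let $V$ and $W$ be the clusters containing
$x_2$ and $x_3$. Then $h_U$ lies on the path from $h_V$ to $h_W$.
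By~\eqref{eq:pilot}, all three pairs among $U,V,W$ are strong. Using this $V$
and $W$ in~\eqref{eq:ell} proves the upper bound.
\end{proof}

\begin{claim}\label{claim:pair}
If $|\Part|>3$, the iteration chooses a pair, and this pair has $h_U=h_V$.
\end{claim}

\begin{proof}
Some node of $H$ has at most one neighbor in $H$. By the second invariant, at
least two clusters $U,V$ are attached to it. They form a strong pair by (F1),
and they are eligible, because
$\mu^-(U,V)\le\ell(U)+\ell(V)\le\wh\ell(U)+\wh\ell(V)$. So a pair is chosen, and
the chosen pair is strong. On the other hand, a strong pair with $h_U\ne h_V$ is
not eligible, because~\eqref{eq:decomp} and Claim~\ref{claim:ell} give
\[
\mu^-(U,V)\ge\ell(U)+\ell(V)+\lambda-\omega
\ge\wh\ell(U)+\wh\ell(V)+\lambda-4\omega>\wh\ell(U)+\wh\ell(V).\qedhere
\]
\end{proof}

It remains to update $H$. Let $U,V$ be the chosen pair, and let $h:=h_U=h_V$. If
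$h$ has degree at least four in the reduced tree, keep $H$ and set
$h_{U\cup V}:=h$. If $h$ has degree three, its third neighbor $g$ belongs to $H$,
since $|\Part|>3$. In this case remove $h$ from $H$ and set $h_{U\cup V}:=g$. The
new component of $\Tree-H$ that contains $h$ has leaf set $U\cup V$, and the
degree of $g$ is unchanged. In both cases the invariants are preserved, and no
other cluster changes its node.
\end{proof}

Call a merge \emph{closing} if it removes a node from $H$. A closing merge
deletes one edge $\{h,g\}$ from the subtree induced on $H$, and the merged set
consists of the leaves on the $h$ side of that edge. When the loop ends, the
reduced tree has three leaves and all its internal degrees are at least three,
so $H$ is a single node. The closing merges therefore correspond bijectively to
the internal edges of $\Tree$.

\begin{lemma}[Edge test]\label{lem:edges}
The inequality~\eqref{eq:edge} holds for $W=U_1\cup U_2$ if and only if the merge
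that formed $W$ was closing.
\end{lemma}

\begin{proof}
Let $h:=h_{U_1}=h_{U_2}$ and $g:=h_W$. The merge was closing exactly when
$h\ne g$. We have $h_{W'}=g$, either because $W$ and $W'$ were merged or because
$H$ ends as a single node. Thus $h$ is a gate of $U_1$, $U_2$, and $W^c$, while
$g$ is a gate of $W$, $W'$, and $Y$. Every path from $W$ to $W^c$ visits $h$ and
then $g$. By~\eqref{eq:add} and (F2), for either order $(i,j)$ of $\{1,2\}$,
\begin{equation}\label{eq:four}
\mu(U_i,W')+\mu(U_j,Y)-\mu(U_1,U_2)-\mu(W',Y)=2\mu(h,g).
\end{equation}
If $h=g$, the right side is zero, and the validity of the intervals rules
out~\eqref{eq:edge}.

Suppose $h\ne g$. By (F1), the pairs $(U_1,U_2)$ and $(W',Y)$ are strong.
Consider the bipartite graph of strong pairs between $\{U_1,U_2\}$ and
$\{W',Y\}$. Applying (F1) to $U_i$ and $W^c=W'\cup Y$ shows that $U_i$ has a
neighbor in this graph. Applying it to $W'$ and $W$, and to $Y$ and $W$, shows
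that $W'$ and $Y$ have neighbors as well. A bipartite graph with two vertices on
each side and no isolated vertex has a perfect matching. So for some order
$(i,j)$, all four pairs in~\eqref{eq:four} are strong. The left side
of~\eqref{eq:edge} then exceeds the right side by at least $2\lambda-4\omega>0$.
\end{proof}

By Lemma~\ref{lem:edges}, the edges of $\wh\Tree$ and of $\Tree$ induce the same
bipartitions of the leaves. A leaf-labeled tree with no node of degree two is
determined by these bipartitions~\cite{Buneman71}. Hence $\wh\Tree$ is the
undirected structure of $\Tree$, which proves Theorem~\ref{thm:upper}. \qed

\section{Analysis of the lower bounds}

Both parts use a two-state symmetric model. Put
$r:=\rhomax^{1/k}=e^{-\lambda/k}\in[1/e,1)$. Let $\Tree_1$ be the star with root
$h$ and leaves $x_1,\dotsc,x_n$, with weight $1/3$ on every edge. For
$2\le j\le n$, obtain $\Tree_j$ by moving $x_1$ and $x_j$ to a new hidden child
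$g$ of $h$. The edge $\{h,g\}$ gets weight $r$, and the two edges below $g$ get
weight $1/(3r)<1$. These $n$ trees have distinct undirected structures, and all
their hidden nodes have degree at least three.

The \emph{sign model} on such a tree assigns $\zeta_v\in\{\pm1\}$ to each node
$v$. The root sign is uniform. Along each edge, the sign is multiplied by an
independent random sign whose mean is the weight of the edge. For distinct
leaves, $\E[\zeta_x\zeta_y]$ is $1/9$ or $1/(9r^2)$, so it is at least $1/9$.

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

\thirdlevel{The models:}
Let $p:=162\gmin^2/\nu\le1$ and $c:=\sqrt{9\gmin/p}$. Take $k$ independent copies
$\zeta^{(1)},\dotsc,\zeta^{(k)}$ of the sign model, and independent
Bernoulli$(p)$ variables $\xi_1,\dotsc,\xi_k$. Node $v$ carries the vector with
coordinates $c\,\xi_i\zeta_v^{(i)}$, padded with zeros if $v$ is a leaf.

Every node reveals $\xi$, so the model is Markov on the tree. The conditional
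mean of a child is its (padded) parent times the edge weight, and
$\E[hh^\top]=c^2pI$. This gives Conditions~\ref{cond:linear}
and~\ref{cond:rank}. The determinant ratio in Condition~\ref{cond:rho} equals
$r^{2k}=\rhomax^2$. Every pair of leaves has
$\sigma_k(\Sig_{x,y})\ge c^2p/9=\gmin$, which gives Condition~\ref{cond:gamma}.

For Condition~\ref{cond:moments}, the matrix $\E[\|y\|^2xx^\top]$ is diagonal,
and its $k$ nonzero entries equal
\[
c^4p\,(1+(k-1)p)\le\nu/2+81k\gmin^2\le B .
\]
This proves the first inequality, and also the third, since $\bar d\ge k$. For
the second, let subscripts denote coordinates, and write
\[
x^\top Ay=\sum_{i}A_{ii}x_iy_i+\sum_{i<l}(A_{il}x_iy_l+A_{li}x_ly_i).
\]
The terms of the first sum are independent. The law of the model is invariant
under negating any one copy $\zeta^{(i)}$. The term indexed by $i<l$ is odd under
the $i$-th and $l$-th negations and even under the others, while the terms of
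the first sum are even under all of them. So all the terms are uncorrelated, and
\[
\Var(x^\top Ay)\le c^4p\sum_iA_{ii}^2+2c^4p^2\sum_{i\ne l}A_{il}^2
\le2c^4p\|A\|_F^2=\nu\|A\|_F^2 .
\]

\thirdlevel{The divergence:}
Let $\Pb_j$ be the law of one sample of the leaves under $\Tree_j$. Revealing
$\xi$ and the root signs can only increase $\KL(\Pb_j\|\Pb_1)$. In a coordinate
with $\xi_i=1$, consider the products $\zeta_h\zeta_x$ over the leaves $x$. Under
$\Tree_1$ they are independent signs with mean $1/3$. Under $\Tree_j$, the only
change is that the pair indexed by $x_1,x_j$ has covariance
$\kappa:=(r^{-2}-1)/9$. This changes each of the four probabilities for that
pair by $\pm\kappa/4$, so the $\chi^2$-divergence is
\[
\frac{\kappa^2}{(1-1/9)^2}=\frac{(e^{2\lambda/k}-1)^2}{64}
\le\frac{\lambda^2}{k^2}.
\]
The last step uses $e^{2u}-1\le8u$ for $u\in[0,1]$. On average $kp$ coordinates
have $\xi_i=1$, and $\KL\le\chi^2$. Therefore
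$\KL(\Pb_j\|\Pb_1)\le p\lambda^2/k$.

Suppose an estimator has error probability at most $\eta$ with $N$ samples. For
some $j\ge2$, it outputs $\Tree_j$ with probability at most $\eta/(n-1)$ under
$\Pb_1$. Under $\Pb_j$, it does so with probability at least $3/4$. The data
processing inequality gives
\[
\frac{Np\lambda^2}{k}\ge\frac34\ln\frac{n-1}{\eta}-\ln2\ge\frac13\ln\frac n\eta,
\]
where we used $n\ge4$ and $n/\eta\ge16$. Substituting the value of $p$ proves the
bound. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Here we hide the $k$ informative coordinates among many uninformative ones.

\thirdlevel{The models:}
Let $p:=162/R$, $c:=\sqrt{9\gmin/p}$, and
$q:=\lfloor\min\{d,1/p\}/k\rfloor$. Then $q\ge1$, and hence
$q\ge\min\{d,R\}/(324k)$. Index $kq$ of the coordinate vectors of $\R^d$ as
$e_{i,l}$, with $1\le i\le k$ and $1\le l\le q$. Fix $J\in\{1,\dotsc,q\}^k$ and
$0<\epsilon<q^{-2}$. Set $w_{i,l}:=1$ if $l=J_i$, and $w_{i,l}:=l\epsilon$
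otherwise.

Draw the sign model on $\Tree_1$ or $\Tree_2$. Independently, draw an index
$\iota$ that equals each pair $(i,l)$ with probability $p$, and equals $0$ with
the remaining probability. If $\iota=0$, all variables are zero. If
$\iota=(i,l)$, each hidden node $v$ carries $w_{i,l}\zeta_ve_i\in\R^k$. Each leaf
$x$ then independently carries $c\,\zeta_xe_{i,J_i}$ with probability $w_{i,l}$,
and otherwise carries $\pm c\,e_{i,l}$ with a fresh uniform sign.

For each $i$ the numbers $w_{i,l}$ are distinct and positive. So a hidden vector
determines both $\iota$ and its own sign, and the model is Markov on the tree.
Let $F_J$ be the matrix with columns $e_{i,J_i}$. The conditional mean of a leaf
is $cF_J$ times its parent times the edge weight, and in $\Tree_2$ we have
$\E[g\mid h]=rh$. All hidden variables have the same second-moment matrix
$G\succeq pI$, and $\Sig_{x,y}=c^2\,\E[\zeta_x\zeta_y]\,F_JGF_J^\top$.
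Conditions~\ref{cond:linear}--\ref{cond:gamma} follow as in part (a). Finally,
$\E[\|y\|^2xx^\top]$ is diagonal, with entries at most
$c^4p(1+q^2\epsilon)\le2c^4p=B$. So Condition~\ref{cond:moments} holds with
$\nu=B$ and $\bar d=d$.

\thirdlevel{The divergence:}
As $\epsilon\to0$, the law of the leaves converges in total variation to a law
$\Pb_{\Tree,J}$. Under this law, a sample consists of $\iota$ and, if
$\iota\ne0$, four signs. The signs follow the sign model if $\iota=(i,J_i)$ for
some $i$, and they are uniform otherwise. An estimator that uses $N$ samples and
has error probability at most $1/4$ for every $\epsilon$ has the same guarantee
in the limit. Let $\overline{\Pb}_\Tree$ be the average of
$\Pb_{\Tree,J}^{\otimes N}$ over uniform $J$. Then $\overline{\Pb}_{\Tree_1}$ and
$\overline{\Pb}_{\Tree_2}$ must be at total variation distance at least $1/2$.

Let $\mathbb Q$ be the law with the same distribution of $\iota$ in which the
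signs are always uniform. Let $\chi$ be the $\chi^2$-divergence of the leaf signs
in the sign model from the uniform law on $\{\pm1\}^4$, so $\chi\le15$. For
independent uniform $J$ and $J'$,
\[
1+\chi^2(\overline{\Pb}_\Tree\|\mathbb Q^{\otimes N})
=\E\bigl[(1+p\chi\,|\{i:J_i=J'_i\}|)^N\bigr]
\le\Bigl(1+\frac{e^{15Np}}q\Bigr)^k\le\exp\Bigl(\frac{ke^{15Np}}q\Bigr).
\]
If $e^{15Np}\le q/(8k)$, both mixtures are within total variation distance
$\frac12\sqrt{e^{1/8}-1}<1/4$ of $\mathbb Q^{\otimes N}$, which is a
contradiction. Therefore
\[
N>\frac1{15p}\ln\frac q{8k}\ge\frac R{2430}\ln\frac{\min\{d,R\}}{2592k^2},
\]
as claimed. \qed

\end{document}
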